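# When Does the Gradient of Equilibrium Propagation Describe the Network? A Sharp Threshold for Wide Hopfield Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium Propagation differentiates the free fixed point of an energy-based model as a function of the weights. We ask whether, in a wide network, this function can be chosen so that its derivative predicts the effect of a small weight change. For the layered hard-sigmoid Hopfield model with Gaussian weights, we show that it can if and only if two scalar equations per layer have a stable solution. When they do, the prediction is asymptotically exact, even if the energy is not convex. When they do not, every way of choosing a fixed point fails, whatever its computational cost: the error signals blow up with the width, or the prediction is off by an amount comparable to its own size. The architectures with two and three hidden layers on which the algorithm was first tested are on the failing side at the Glorot–Bengio scale. Halving their weights puts them on the good side at every depth.

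## 1 Introduction

Equilibrium Propagation (Scellier and Bengio, 2017) obtains a gradient by comparing two nearby fixed points. It is justified by the implicit function theorem, according to which a nondegenerate minimum of the energy moves smoothly with the weights. That theorem gives no size for the neighborhood in which this happens. A wide network may have many minima, and the one that is selected may change again and again as the weights move. Here we determine when some selection has a derivative that remains meaningful as the width grows.

In section 2 we describe the model at initialization and define the error of the first-order prediction.

In section 3 we state the threshold. Its form is the de Almeida–Thouless condition of spin glass theory. Our contribution is to prove that it decides whether a selection with a valid gradient exists. The negative half makes no assumption on how the fixed point is found.

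In section 4 we compare this with earlier work. Finally, in section 5 we evaluate the criterion for the architectures of the original MNIST experiments.

## 2 The Continuous Hopfield Model at Large Width

### 2.1 A Random Hopfield Energy

Let $\rho(x)=0\vee x\wedge 1$ be the hard sigmoid. The state $s\in[0,1]^N$ consists of the hidden and output units. After absorbing the clamped input into the biases, the energy is
$$E(s)=\tfrac12\|s\|^2-\tfrac12 s^TWs-b\cdot s .$$
The free phase iterates $s\leftarrow\rho(s-\gamma\,\partial E/\partial s)$ with $0<\gamma\le1$. Its fixed points are the solutions of
$$s=\rho(h),\qquad h=Ws+b .$$
We call $h$ the *field* of the fixed point.

The units form layers $I_1,\dots,I_L$ of sizes $n_k$, where $n_k/n\to\alpha_k>0$ as $n\to\infty$. The parameters $\theta=(W,b)$ are independent centered Gaussians, apart from the symmetry $W_{ij}=W_{ji}$.

- A weight between layers $k$ and $l$ has variance $\sigma_{kl}^2/n$, where $\sigma_{kl}=\sigma_{lk}$ is positive if $|k-l|=1$ and zero otherwise.
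- A bias in layer $k$ has variance $v_k\ge0$, with $v_1>0$. A fixed input sent through Gaussian weights produces such a bias in the first layer.

We write "w.h.p." for "with probability tending to one". The operator norm $\|W\|$ is w.h.p. at most a constant $C_0$.

### 2.2 What the Second Phase Predicts

Let $A=A(h)=\{i:0<h_i<1\}$ be the set of unsaturated units. A fixed point is *nondegenerate* if $I-W_{AA}$ is positive definite. In that case we put $G=(I-W_{AA})^{-1}$, extended by zero outside $A$.

Suppose no field equals $0$ or $1$, and add $\beta C$ to the energy, where $C$ is a cost function. The fixed point then moves with velocity $\partial s^\beta/\partial\beta=-G\nabla C$. So $\|G\|_F^2/N$ is the mean square size of the error signal when $\nabla C$ is a random unit vector. The resulting gradient, in a direction $\tilde\theta=(\tilde W,\tilde b)$, equals
$$\nabla C\cdot Gu,\qquad\text{where } u=\tilde Ws+\tilde b .$$
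Taken over all costs, Equilibrium Propagation therefore predicts that the weight change $\varepsilon\tilde\theta$ moves the state by $\varepsilon Gu$.

A *rule* is any measurable map assigning to each $\theta$ a fixed point $s(\theta)$. Examples are the global minimum and the limit of a convergent free phase started from a given state. A rule may also use an independent random seed.

Let $\tilde\theta$ be an independent copy of $\theta$, and put $\theta^\varepsilon=\theta+\varepsilon\tilde\theta$. The error of the rule is
$$\mathrm{err}=\frac{\|s(\theta^\varepsilon)-s(\theta)-\varepsilon Gu\|}{\varepsilon\sqrt n}.$$
When $\|G\|_F^2=O(n)$, the predicted displacement is $O_P(\varepsilon\sqrt n)$. An error bounded away from zero is then comparable to the whole prediction.

### 2.3 The Mean-Field Equations

Put $S_{kl}=\sigma_{kl}^2\alpha_l$. Given $a_k,V_k>0$, let $\xi_k\sim\mathcal N(0,V_k)$ and
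$$\phi_k=\mathbb P(0<\xi_k<a_k),\qquad q_k=\mathbb E\,\rho(\xi_k/a_k)^2,\qquad \chi_k=\phi_k/a_k .$$
The mean-field equations are
$$V_k=v_k+\sum_lS_{kl}\,q_l,\qquad a_k=1-\sum_lS_{kl}\,\chi_l. \tag{1}$$
One may think of $a_k$ as the leak of a unit, reduced by the echo of its own activity from the adjacent layers. A solution is *stable* if the matrix
$$M_{kl}=S_{kl}\,\phi_l/a_l^2$$
has spectral radius less than $1$.

## 3 A Sharp Threshold for the Validity of the Gradient

We need a form of nondegeneracy that survives a change in the saturation pattern. Fix a sequence $\kappa_n\to0$. A vector $h$ is *$\delta$-good* if:

- **(W1)** $d^T(I-W)d\ge\delta\|d\|^2$ for every $d$ with at most $\delta n$ nonzero entries outside $A(h)$;
- **(W2)** for every $\kappa\ge\kappa_n$, at most $\kappa n/\delta$ entries of $h$ lie within $\kappa$ of $\{0,1\}$.

A *$\delta$-well* is a fixed point whose field is $\delta$-good. For large $n$ it is a strict local minimum, and $\|G\|\le1/\delta$.

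**Theorem 1 (Stable phase).** *Suppose that (1) has a stable solution, and let $\kappa_n\to0$ slowly enough. There are $\delta>0$ and a rule that w.h.p. selects a $\delta$-well, such that $\mathrm{err}\to0$ in probability for every sequence $\varepsilon\to0$.*

**Theorem 2 (Glassy phase).** *Suppose that (1) has no stable solution. Let $\varepsilon\to0$ with $\varepsilon\sqrt n\to\infty$. For every $K$ there is $\zeta>0$ such that, uniformly over all rules,*
$$\mathbb P\Big(s(\theta)\text{ is nondegenerate},\ \ \|G\|_F^2\le Kn,\ \ \mathrm{err}\le\zeta\Big)\to0 .$$

Theorem 2 is proved in Appendix A and Theorem 1 in Appendix B.

The idea behind Theorem 2 is that a rule sees $\theta^\varepsilon$ but not how it splits into $\theta$ and $\varepsilon\tilde\theta$. This fact alone determines certain correlations between the perturbation and the displacement it causes. The gradient gives a second value for the same correlations. The two values can agree only if (1) holds.

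Theorem 2 does not say that wells are absent. One could hope to find a well once and then carry it along as a persistent particle. The next result, also proved in Appendix B, shows that a short free phase does not find one.

**Corollary 3.** *Suppose that (1) has no stable solution. For every $\delta>0$ there are $\eta,c>0$ with the following property. Start the free phase from a state independent of $\theta$ and run it for $t_n\le c\log n$ steps. Then w.h.p. the state is at distance more than $\eta\sqrt n$ from every $\delta$-well.*

## 4 Related Work

### 4.1 Link to Other Gradient Estimators

Ernoult et al. (2019) match Equilibrium Propagation with backpropagation through time. Laborieux et al. (2021) reduce the bias of a finite nudge, and Laborieux and Zenke (2022) remove it. These results concern how accurately the derivative at a fixed point is computed. Theorem 2 concerns the derivative itself, so it applies equally to any exact method, including recurrent backpropagation.

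### 4.2 Link to Mean-Field Theories of Fixed Points

Equations like (1) are familiar from the cavity method. The stability condition is a zero-temperature form of that of de Almeida and Thouless (1978). Bunin (2017) and Biroli et al. (2018) derived close analogues for random ecosystems, non-rigorously, and the latter predicted marginal equilibria beyond the threshold. Akjouj et al. (2024) proved the corresponding equations in a convex regime.

Agarwala and Schoenholz (2022) study the stability of wide equilibrium networks under a free independence assumption. They observe that it mispredicts the transition for nonlinear networks with symmetric weights. We assume neither convexity nor independence.

### 4.3 Link to the Hardness of Finding Stable Minima

The closest rigorous work is Huang and Sellke (2025). They prove that Lipschitz and low-degree algorithms miss the gapped states of the Sherrington–Kirkpatrick model. They also prove that Langevin dynamics misses the wells of spherical spin glasses without external field, on dimension-free time scales. Strong fields make the spherical landscape trivial (Huang and Sellke, 2023). For spherical models they leave open both weaker nonzero fields and broader classes of algorithms.

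A clamped input is an external field. In the present model we treat every field strength, locate the exact threshold, and allow arbitrary rules in Theorem 2. The models differ and their notion of a well is more lenient, so neither set of results contains the other.

### 4.4 Borrowed Techniques

The iteration and the conditioning argument in Appendix B follow Bolthausen (2014). Applying the Sudakov–Fernique inequality after such an iteration is due to Celentano (2024). Uniform control of exponentially many Hessians appears in Subag (2021). Stein's formula is a standard tool for high-dimensional estimators (Bellec and Zhang, 2021). Comparing correlated copies of the disorder is central to the hardness results above.

## 5 The Glorot–Bengio Initialization

Scellier and Bengio use hidden layers of 500 units and 10 outputs, initialized according to Glorot and Bengio (2010). We keep these proportions and variances, use Gaussian weights and zero biases, and let the width grow. This gives the following family:

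- there are $H$ hidden layers with $\alpha_k=1$, and $\sigma^2=1$ between them;
- the output layer has $\alpha\le1/50$ and is attached with $\sigma^2\le2$;
- $v_k=0$ for $k\ge2$.

For an image $\mathrm x$ we have $v_1=2\|\mathrm x\|^2/1284$. The condition $v_1\le1/3$ below thus means $\|\mathrm x\|^2\le214$. The MNIST average is about 88.

**Proposition 4.**

*(a) If $H\ge2$ and $v_1\le1/3$, then (1) has no stable solution.*

*(b) In any architecture with $\sum_lS_{kl}\le1/2$ for all $k$, (1) has a stable solution. This covers the family above with all weights halved, for every depth and every nonzero input.*

The proof is in Appendix C. Part (a) holds however weakly the outputs are attached, so the failure comes from the hidden layers.

Part (b) reaches beyond convexity. For $H\ge3$, the halved weight matrix contains an $n\times2n$ block of norm $(1+\sqrt2)/2+o_P(1)$, so $I-W$ is w.h.p. indefinite.

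## 6 Discussion, Open Questions

Our results concern Gaussian initialization at large width. They describe the whole state under a random weight change, rather than one cost along the training direction. They do not imply that training fails, and the original networks were trained successfully. They show that the first-order justification of the algorithm does not hold uniformly in the width at that initialization.

The original experiments needed 20, 100 and 500 free iterations for one, two and three hidden layers. Glassy relaxation may contribute to this growth, but we have not proved that it does.

In the stable phase, our rule locates its well by an iteration with a delayed self-inhibition term. We do not know whether the ordinary free phase finds the same well throughout the nonconvex part of that phase.

# Appendix

From here on, $C$ denotes constants independent of $n$, and $P_k$ is the coordinate projection on layer $k$. An estimate "on an event" refers to the quantity multiplied by the indicator of that event.

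At a nondegenerate fixed point we put $R=I+WG$. The rows of $R$ and $G$ indexed by $A$ coincide. Moreover $R_{ii}=1$ outside $A$, and $R_{ii}=G_{ii}\ge1$ on $A$.

## A Proof of the Impossibility Result (Theorem 2)

The set $A$ depends on $W$ in an unknown way, so we first control all sets at once.

**Lemma 5.** *There are events $\mathcal G_n$ of probability tending to one with the following property. Along any sequence of widths, take $W\in\mathcal G_n$ and sets $A$ such that $I-W_{AA}\succ0$, $\|G\|_F^2\le Kn$, and*
$$|A\cap I_k|/n_k\to\phi_k>0,\qquad \operatorname{tr}(P_kG)/n_k\to\chi_k .$$
*Put $a=1-S\chi$. Then $a_k>0$, $\chi_k=\phi_k/a_k$, the matrix $M$ has spectral radius less than $1$, and*
$$\frac1n\sum_{i\in A\cap I_k}|G_{ii}-1/a_k|\to0. \tag{2}$$

*Proof.* Let $G(z)=(z-W_{AA})^{-1}$ and $a_k^n(z)=z-\frac1n\sum_l\sigma_{kl}^2\operatorname{tr}(P_lG(z))$. Fix $z$ with $\operatorname{Im}z>0$, a deterministic set $A$, and a diagonal matrix $D$ with entries in $\{0,\pm1\}$ supported in $A\cap I_k$.

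For $i\in A\cap I_k$ and $j\in A\cap I_l$, Gaussian integration by parts gives
$$\mathbb E[W_{ij}G(z)_{ji}]=\frac{\sigma_{kl}^2}{n}\,\mathbb E\big[G(z)_{ii}G(z)_{jj}+G(z)_{ij}^2\big].$$
Multiply $(z-W_{AA})G(z)=I$ by $D$ and take the expected trace. This yields
$$\mathbb E\big[a_k^n(z)\operatorname{tr}(DG(z))\big]=\operatorname{tr}D+O(1).$$

Both $a_k^n(z)$ and $\operatorname{tr}(DG(z))/n$ are bounded, and they are $O(1/n)$-Lipschitz functions of the standardized weights. By Gaussian concentration, each deviates from its mean by more than $n^{-1/4}$ with probability at most $4e^{-n^{3/2}/C}$. There are at most $4^N$ pairs $(A,D)$. Hence w.h.p., uniformly in $(A,D)$,
$$a_k^n(z)\,\frac{\operatorname{tr}(DG(z))}n=\frac{\operatorname{tr}D}n+o(1). \tag{3}$$
A diagonal argument gives events $\mathcal G_n$ on which (3) holds for each $z$ in a countable dense subset of the upper half-plane.

Now take a sequence as in the statement, and any sequence of matrices $D$. The functions in (3) are analytic and locally uniformly bounded on $\mathbb C\setminus(-\infty,1]$. By Vitali's theorem, (3) extends to real $z>1$. On $[1,\infty)$ we have $0\preceq-\partial_zG(z)\preceq G^2$, so the normalized traces are Lipschitz there, uniformly in $n$. Thus (3) also holds at $z=1$.

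Taking for $D$ the projection on $A\cap I_k$ gives $a_k\chi_k=\phi_k$, and so $a_k>0$. Taking $D_{ii}=\operatorname{sign}(G_{ii}-1/a_k)$ gives (2).

Along a subsequence, $\operatorname{tr}(P_kG(z))/n_k$ converges to a convex, nonincreasing, Lipschitz function $\chi_k(z)$ on $[1,\infty)$. It satisfies $\chi_k(z)a_k(z)=\phi_k$, where $a(z)=z-S\chi(z)$. The right derivative $y=a'(1)$ therefore satisfies $y\ge1$ and $y=1+My$. A nonnegative matrix with $My<y$ for a positive vector $y$ has spectral radius less than $1$. ∎

Let $\mathcal E$ be the event in Theorem 2, with $\zeta\le1$. Define
$$\hat V_k=v_k+\frac1n\sum_l\sigma_{kl}^2\|P_ls\|^2,\qquad \hat c_k=\frac1n\sum_l\sigma_{kl}^2\operatorname{tr}(P_lG).$$

**Lemma 6.** *For every layer $k$ and every $\psi\in C_c^\infty(\mathbb R)$, on $\mathcal E$ and uniformly over rules,*
$$\Big|\frac1n\sum_{i\in I_k}\Big[\psi(h_i)(h_i-\hat c_ks_i)-\hat V_k\,\psi'(h_i)R_{ii}\Big]\Big|\le C_\psi\,\zeta+o_P(1).$$

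*Proof.* Let $p=P_k\psi(h)$, and mark the quantities selected at $\theta^\varepsilon$ by a superscript $\varepsilon$. We evaluate in two ways
$$Y=\frac{p^\varepsilon\cdot(\tilde Ws^\varepsilon+\tilde b)-p\cdot(\tilde Ws+\tilde b)}{\varepsilon n}.$$

*First evaluation, valid for any rule.* The vectors $p$ and $s$ have bounded entries and are independent of $\tilde\theta$. So the second term in the numerator is $O_P(\sqrt n)$.

Similarly, $p^\varepsilon$ and $s^\varepsilon$ are functions of $\theta^\varepsilon$, which is independent of $\tilde\theta-\frac{\varepsilon}{1+\varepsilon^2}\theta^\varepsilon$. So the first term is $\frac{\varepsilon}{1+\varepsilon^2}\,p^\varepsilon\cdot h^\varepsilon+O_P(\sqrt n)$. Since $\varepsilon\sqrt n\to\infty$,
$$Y=p^\varepsilon\cdot h^\varepsilon/n+o_P(1). \tag{4}$$

*Second evaluation, on $\mathcal E$.* Put $d=(s^\varepsilon-s)/\varepsilon$ and $\Delta=h^\varepsilon-h$. We have $\|d-Gu\|\le\zeta\sqrt n$ and $\mathbb E[\|Gu\|^2\mid\theta]\le C\|G\|_F^2$. Hence $\|d\|=O_P(\sqrt n)$. The fixed point equations give
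$$\Delta/\varepsilon=Ru+W(d-Gu)+\varepsilon\tilde Wd .$$
In particular $\|\Delta\|=O_P(\varepsilon\sqrt n)$, and we may replace $p^\varepsilon\cdot h^\varepsilon$ by $p\cdot h$ in (4).

Next,
$$nY=\frac{p^\varepsilon-p}{\varepsilon}\cdot u+(\tilde Wp)\cdot d+(p^\varepsilon-p)\cdot\tilde Wd .$$
The last term is $O_P(\varepsilon n)$. In the first term we replace $p_i^\varepsilon-p_i$ by $\psi'(h_i)\Delta_i$ for $i\in I_k$, with an error of at most $C\min(\Delta_i^2,|\Delta_i|)$. Splitting the sum according to whether $|u_i|\le\varepsilon^{-1/2}$, the total error is at most
$$\frac C\varepsilon\Big(\varepsilon^{-1/2}\|\Delta\|^2+\|\Delta\|\Big(\varepsilon\sum_iu_i^4\Big)^{1/2}\Big)=O_P(\sqrt\varepsilon\,n).$$
Writing $\Psi=P_k\operatorname{diag}\psi'(h)$, we obtain
$$\Big|Y-\frac{u^T\Psi Ru+(\tilde Wp)^TGu}{n}\Big|\le C_\psi\zeta+o_P(1). \tag{5}$$

Given $\theta$, the vector $(u,\tilde Wp)$ is centered Gaussian, and its covariance has bounded norm. The numerator in (5) therefore has conditional variance $O(\|R\|_F^2+\|G\|_F^2)$, which is $O(n)$ when $\|W\|\le C_0$ and $\|G\|_F^2\le Kn$. For $i\in I_l$ and $j\in I_m$,
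$$\mathbb E[u_iu_j\mid\theta]=\mathbf 1_{i=j}\hat V_l+\frac{\sigma_{lm}^2s_is_j}{n},\qquad \mathbb E[u_i(\tilde Wp)_j\mid\theta]=\mathbf 1_{i=j}\frac{\sigma_{lk}^2\,s\cdot p}{n}+\frac{\sigma_{lm}^2p_is_j}{n}.$$
The second summands form matrices of bounded Frobenius norm, so they contribute $O(\sqrt n)$ to the conditional mean. The first summands contribute
$$\hat V_k\sum_{i\in I_k}\psi'(h_i)R_{ii}+\hat c_k\,s\cdot p .$$
Comparing (4) and (5) gives the lemma. ∎

*Proof of Theorem 2.* Suppose the theorem fails for some $K$. For each $\zeta=1/j$ there are then rules for which $\mathbb P(\mathcal E)$ does not tend to zero. We can therefore choose increasing widths, and one outcome in $\mathcal E\cap\mathcal G_n$ for each, such that $\|h\|^2=O(n)$ and the left side of Lemma 6 tends to zero for a countable dense family of test functions.

Pass to a subsequence along which the measures
$$\frac1{n_k}\sum_{i\in I_k}\delta_{h_i}\qquad\text{and}\qquad\frac1{n_k}\sum_{i\in I_k}R_{ii}\,\delta_{h_i}$$
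converge weakly to $\nu_k$ and $\tilde\nu_k$, and the limits $\phi_k,\chi_k$ of Lemma 5 exist. We do not yet know that $\phi_k>0$.

The measure $\tilde\nu_k-\nu_k$ is nonnegative, is carried by $[0,1]$, and has mass at most $\chi_k$. By Cauchy–Schwarz, $\chi_k\le\sqrt{K\phi_k/\alpha_k}$. Put
$$q_k=\int\rho^2\,d\nu_k,\qquad V=v+Sq,\qquad a=1-S\chi,\qquad T_k(x)=x-(1-a_k)\rho(x).$$
In the sense of distributions, Lemma 6 becomes
$$V_k\,\tilde\nu_k'=-T_k\,\nu_k. \tag{6}$$

We show by induction on $k$ that $V_k>0$ and $\phi_k>0$, starting from $V_1\ge v_1>0$. If $V_k>0$, then (6) shows that $\tilde\nu_k$ has a locally bounded density $w_k$. So does $\nu_k\le\tilde\nu_k$, and hence $w_k$ is locally Lipschitz. In particular $\nu_k$ has no atoms, and $\phi_k=\nu_k((0,1))$.

If $\phi_k$ were zero, we would have $\tilde\nu_k=\nu_k$. Then $w_k$ would solve the linear equation $V_kw_k'=-T_kw_k$ and vanish on $(0,1)$. It would vanish everywhere, which is impossible. So $\phi_k>0$. This gives $q_k>0$, and $V_{k+1}>0$ if $k<L$.

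Lemma 5 now applies. Since $a_k>0$, the map $T_k$ is an increasing bijection, with slope $a_k$ on $(0,1)$ and slope $1$ elsewhere. By (2), the density of $\nu_k$ is $T_k'w_k$. Equation (6) reads $V_kw_k'=-T_kT_k'w_k$, so
$$w_k\propto\exp\big(-T_k^2/2V_k\big).$$
Thus $T_k$ maps $\nu_k$ to $\mathcal N(0,V_k)$. Since $\rho(x)=\rho(T_k(x)/a_k)$, the numbers $\phi_k,q_k,\chi_k$ are those of section 2.3. Hence $(a,V)$ solves (1), and it is stable by Lemma 5. This contradicts the hypothesis. ∎

## B Construction of a Valid Rule (Theorem 1)

### B.1 The Gradient Is Valid in a Well

The fields of fixed points are the zeros of $\Phi_\theta(h)=h-W\rho(h)-b$.

**Lemma 7.** *Let $\delta\le1$, let $\hat h$ be $\delta$-good, and let $n$ be large. Put $r=\delta^3/4$ and $\Lambda=1+\|W\|/\delta$. For $h,h'$ within $r\sqrt n$ of $\hat h$,*
$$\|h-h'\|\le\Lambda\,\|\Phi_\theta(h)-\Phi_\theta(h')\|. \tag{7}$$
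*If $\|\Phi_\theta(\hat h)\|<r\sqrt n/\Lambda$, then $\Phi_\theta$ has exactly one zero in this ball.*

*Proof.* Let $d=\rho(h)-\rho(h')$ and $\kappa=\delta^2/2$. Suppose $i\notin A(\hat h)$ and $d_i\ne0$. Then either $\hat h_i$ is within $\kappa$ of $\{0,1\}$, or one of $h_i,h_i'$ differs from $\hat h_i$ by more than $\kappa$. There are at most $\delta n/2+2r^2n/\kappa^2\le\delta n$ such units.

Since $d\cdot(h-h')\ge\|d\|^2$, condition (W1) gives
$$d\cdot\big(\Phi_\theta(h)-\Phi_\theta(h')\big)\ge\delta\|d\|^2.$$
Together with $h-h'=\Phi_\theta(h)-\Phi_\theta(h')+Wd$, this proves (7).

By invariance of domain, the image of the open ball is open. By (7), the image of its boundary stays at distance at least $r\sqrt n/\Lambda$ from $\Phi_\theta(\hat h)$. So the image contains the open ball of that radius around $\Phi_\theta(\hat h)$, and in particular it contains $0$. ∎

**Lemma 8.** *For every $\delta>0$ there is $\eta>0$ with the following property. Let $\varepsilon\to0$, and let $\hat h(\theta)$ satisfy $\|\hat h(\theta^\varepsilon)-\hat h(\theta)\|=o_P(\sqrt n)$. Consider the rule that selects a fixed point whose field is nearest to $\hat h(\theta)$. On the event that some $\delta$-well has its field $h$ within $\eta\sqrt n$ of $\hat h(\theta)$, the rule selects this well and $\mathrm{err}=o_P(1)$.*

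*Proof.* Up to an event of vanishing probability, $h$ is $\delta/2$-good for $W+\varepsilon\tilde W$. Also $\Phi_{\theta^\varepsilon}(h)=-\varepsilon u$. By Lemma 7, in the ball of radius $\delta^3\sqrt n/32$ around $h$, the only zero of $\Phi_\theta$ is $h$. In the same ball $\Phi_{\theta^\varepsilon}$ has a single zero $h^\varepsilon$, at distance $o_P(\sqrt n)$ from $h$. With $\eta=\delta^3/100$, the rule selects these two zeros.

Write $\rho(h+\varepsilon Ru)=s+\varepsilon Gu+e$. Then $|e_i|\le\varepsilon|(Ru)_i|$, and $e_i=0$ unless $h_i$ is within $\varepsilon|(Ru)_i|$ of $\{0,1\}$. Given $\theta$ with $\|W\|\le C_0$, each $(Ru)_i$ is Gaussian with bounded variance. By (W2), for $\kappa\ge\kappa_n$,
$$\frac{\mathbb E[\|e\|^2\mid\theta]}{\varepsilon^2n}\le C\kappa+C\varepsilon^2/\kappa^2 .$$
This tends to zero for $\kappa=\kappa_n\vee\sqrt\varepsilon$. A direct computation gives
$$\Phi_{\theta^\varepsilon}(h+\varepsilon Ru)=-(W+\varepsilon\tilde W)e-\varepsilon^2\tilde WGu,$$
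which has norm $o_P(\varepsilon\sqrt n)$. By (7), $\|h^\varepsilon-h-\varepsilon Ru\|=o_P(\varepsilon\sqrt n)$. Applying $\rho$ concludes the proof. ∎

*Proof of Corollary 3.* Let $\hat h(\theta)=Ws+b$, evaluated at the state reached after $t_n$ steps, and take $\varepsilon=n^{-1/4}$. W.h.p.,
$$\|\hat h(\theta^\varepsilon)-\hat h(\theta)\|\le C^{t_n+1}\varepsilon\sqrt n,$$
which is $o(\sqrt n)$ if $c$ is small. If the state is within $\eta\sqrt n$ of a well, then $\hat h$ is within $C_0\eta\sqrt n$ of its field. For small $\eta$, Lemma 8 gives a rule with $\|G\|_F^2\le N/\delta^2$ and $\mathrm{err}=o_P(1)$ on this event. By Theorem 2, the probability of the event tends to zero. ∎

### B.2 Finding a Well

Fix a stable solution of (1). Put $c_k=1-a_k$ and $f_k(x)=\rho(x/a_k)$, both acting layer by layer. Start from $m^{-1}=0$ and $m_i^0=\sqrt{q_k}$ for $i\in I_k$, and iterate
$$\xi^t=Wm^t+b-c\,m^{t-1},\qquad m^{t+1}=f(\xi^t),\qquad \hat h^t=\xi^t+c\,m^{t+1}.$$
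Note that $\rho(\hat h^t)=m^{t+1}$, and that a unit $i\in I_k$ belongs to $A(\hat h^t)$ exactly when $0<\xi_i^t<a_k$. Let $\nu_k$ be the law of $\xi_k+c_kf_k(\xi_k)$ for $\xi_k\sim\mathcal N(0,V_k)$. It has a bounded density.

**Lemma 9.** *There are $\delta>0$, $\lambda<1$ and $C$ such that, for every fixed $t\ge1$:*

1. *the empirical law of $\hat h^t$ on $I_k$ converges in probability to $\nu_k$;*
2. *w.h.p. $\|\Phi_\theta(\hat h^t)\|+\|\hat h^{t+1}-\hat h^t\|\le C\lambda^t\sqrt n$;*
3. *w.h.p. $\hat h^t$ satisfies (W1).*

*Proof.* **Conditioning.** First reveal $b$. In round $j=0,\dots,t$, choose in each layer $l$ a unit vector $e_{l,j}$, orthogonal to the earlier ones, such that $P_lm^j$ lies in the span of $e_{l,0},\dots,e_{l,j}$. Then reveal all the vectors $We_{l,j}$.

Before each round, the part of $W$ that is orthogonal on both sides to the earlier vectors is a fresh Gaussian matrix. The new information about a block thus consists of two independent Gaussian vectors, each confined to a subspace of codimension at most $j+1$. Complete them with independent coordinates and standardize them. This gives independent standard Gaussian vectors $g_{kl,j}\in\mathbb R^{I_k}$, independent of $b$, such that in operator norm
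$$W=\Gamma+\Gamma^T+\Pi W^\circ\Pi+O_P(n^{-1/2}),\qquad \Gamma=\sum_{k,l,j}\frac{\sigma_{kl}}{\sqrt n}\,g_{kl,j}\,e_{l,j}^T. \tag{8}$$
Here $\Pi$ projects on the orthogonal complement of all the $e_{l,j}$, and $W^\circ$ is a copy of $W$ independent of $b$ and the $g_{kl,j}$. Let $g^\circ_{kl}\in\mathbb R^{I_k}$ be further independent standard Gaussian vectors.

In layer $k$, the coordinates of $b$, $g_{kl,j}$ and $g_{kl}^\circ$ form $n_k$ independent Gaussian samples of fixed dimension. Their empirical law converges, together with its second moments. So for linear combinations of these vectors, empirical averages of continuous functions of at most quadratic growth converge to Gaussian expectations. The convergence is uniform over bounded coefficients, which may therefore be random.

**Claims 1 and 2.** We show by induction on $j\le t$ that
$$\|P_km^j\|^2/n_k\to q_k,\qquad \xi^j=\Gamma m^j+b+o_P(\sqrt n).$$
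Since $\Pi m^j=0$, the second statement follows from (8) once we know that $\Gamma^Tm^j=c\,m^{j-1}+o_P(\sqrt n)$. For $j=0$ this holds because $m^0$ is deterministic.

For $j\ge1$, the induction hypothesis and (1) show that $\xi^{j-1}$ is empirically $\mathcal N(0,V_k)$ on $I_k$. This gives the first statement. Gaussian integration by parts, with $\mathbb Ef_k'(\xi_k)=\chi_k$, gives for every $i\le t$
$$\frac{g_{kl,i}\cdot m^j}{n}=\alpha_k\chi_k\sigma_{kl}\,\frac{e_{l,i}\cdot m^{j-1}}{\sqrt n}+o_P(1).$$
Since $\sum_k\sigma_{kl}^2\alpha_k\chi_k=c_l$, this completes the induction and proves claim 1.

If $\xi,\xi'$ are jointly Gaussian and centered with the same variance, then
$$\mathbb E\big(f(\xi)-f(\xi')\big)^2\le\mathbb E(\xi-\xi')^2\;\mathbb Ef'(\xi)^2.$$
This follows from the Hermite expansion and the inequality $1-x^p\le p(1-x)$ on $[-1,1]$. The limits $\Delta_k^j$ of $\|P_k(m^j-m^{j-1})\|^2/n_k$ therefore satisfy
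$$\Delta^{j+1}\le\operatorname{diag}(\phi/a^2)\,S\,\Delta^j.$$
The matrix on the right has the same spectrum as $M$, so the increments decay geometrically. Claim 2 follows, because
$$\Phi_\theta(\hat h^t)=c\,(m^{t+1}-m^{t-1})-W(m^{t+1}-m^t)$$
and $\hat h^{t+1}-\hat h^t$ is a similar combination of increments.

**Claim 3.** Let $\mathcal D$ be the set of unit vectors with at most $\delta n$ nonzero entries outside $\hat A=A(\hat h^t)$. It is determined by the revealed data, on which we condition.

We use the Sudakov–Fernique inequality: of two Gaussian processes with the same mean function, the one whose increments have smaller variances has the smaller expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). With $x_k=P_k\Pi d$, we compare
$$2d^T\Gamma d+d^T\Pi W^\circ\Pi d\qquad\text{and}\qquad 2d^T\Gamma d+\frac2{\sqrt n}\sum_{k,l}\sigma_{kl}\|x_l\|\;g_{kl}^\circ\cdot x_k .$$
The increment condition holds block by block. Indeed, for any vectors $x,y,x',y'$,
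$$\big\|\|y\|x-\|y'\|x'\big\|^2+\big\|\|x\|y-\|x'\|y'\big\|^2-\|xy^T-x'y'^T\|_F^2$$
$$=\big(\|x\|\|y\|-\|x'\|\|y'\|\big)^2+2\big(\|x\|\|x'\|-x\cdot x'\big)\big(\|y\|\|y'\|-y\cdot y'\big)\ge0.$$

Both suprema are $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussians, so they concentrate. Also $g_{kl}^\circ\cdot x_k=g_{kl}^\circ\cdot d+O_P(1)$, uniformly in $d$. Hence
$$\sup_{\mathcal D}d^TWd\le\sup_{\mathcal D}\frac2{\sqrt n}\sum_kd\cdot z_k+o_P(1),\qquad z_k=\sum_l\sigma_{kl}\Big(\sum_j(e_{l,j}\cdot d)\,g_{kl,j}+\|x_l\|\,g_{kl}^\circ\Big).$$

On $I_k$, the pair $(z_k,\xi^t)$ is empirically a Gaussian pair $(Z,\xi)$, uniformly in $d$. The variances are $U_k=\sum_l\sigma_{kl}^2\|P_ld\|^2$ and $V_k$. For a standard Gaussian $g$ and $x>0$,
$$\mathbb E[g^2;\,0<g<x]=\mathbb P(0<g<x)-\frac{xe^{-x^2/2}}{\sqrt{2\pi}}\le\mathbb P(0<g<x).$$
Write $Z$ as a multiple of $\xi$ plus an independent part. This gives $\mathbb E[Z^2;\,0<\xi<a_k]\le\phi_kU_k$, whatever the correlation. As $\xi$ has no atoms,
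$$\frac1n\sum_{i\in\hat A\cap I_k}z_{k,i}^2\le\alpha_k\phi_kU_k+o_P(1).$$
Any further $\delta n$ units contribute at most
$$\sqrt\delta+\frac1n\sum_i\big(z_{k,i}^2-\delta^{-1/2}\big)_+\le C\sqrt\delta+o_P(1),$$
with $C$ independent of $t$.

By Cauchy–Schwarz and the inequality of arithmetic and geometric means, for any positive numbers $\bar a_k$,
$$\sup_{\mathcal D}d^TWd\le\sup_{\mathcal D}\sum_k2\|P_kd\|\sqrt{\alpha_k\phi_kU_k}+C\delta^{1/4}+o_P(1)\le\max_k\Big(\bar a_k+\sum_l\frac{S_{kl}\phi_l}{\bar a_l}\Big)+C\delta^{1/4}+o_P(1).$$
Take $\bar a=a-\tau(I-M)^{-1}\mathbf 1$. By (1), every term in the maximum equals $1-\tau+O(\tau^2)$. Choose $\tau$ small and then $\delta$ small, both independently of $t$. The bound is then at most $1-\delta$ w.h.p. ∎

*Proof of Theorem 1.* Decrease $\delta$ according to the bound on the densities of the $\nu_k$. Then, for $\kappa_n\to0$ slowly enough, $\hat h^t$ is w.h.p. $\delta$-good. Fix $t$ large. By Lemma 7 and claim 2, there is a zero $h$ of $\Phi_\theta$ within $C\lambda^t\sqrt n$ of $\hat h^t$.

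For each fixed $t'>t$, the vector $\hat h^{t'}$ lies w.h.p. in the ball of Lemma 7. So (7) gives $\|h-\hat h^{t'}\|\le C\lambda^{t'}\sqrt n$. The empirical law of $h$ on $I_k$ therefore converges to $\nu_k$, which gives (W2) for $h$.

For $t$ large, the counting argument of Lemma 7 shows that $A(h)\setminus A(\hat h^t)$ has at most $\delta n/2$ elements. Thus $h$ is the field of a $\delta/2$-well.

Finally, $t$ is fixed, so $\|\hat h^t(\theta^\varepsilon)-\hat h^t(\theta)\|=O_P(\varepsilon\sqrt n)$. Lemma 8 applies and gives the result. ∎

## C Evaluation of the Criterion (Proposition 4)

**Part (a).** Suppose that a stable solution exists. We use three facts.

First, $\chi_k=g(a_k,V_k)$, where $g(a,V)$ is the average of the $\mathcal N(0,V)$ density over $[0,a]$. This function decreases in both arguments, and $e^{-x}\ge1-x$ gives
$$g(a,V)\ge\frac{1-a^2/(6V)}{\sqrt{2\pi V}}.$$

Second, $q_k\le\frac12-\frac23\phi_k$, because the Gaussian density decreases on $[0,a_k]$. In particular, the output layer contributes at most $0.02$ to $V_H$.

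Third, stability implies $M_{kl}M_{lk}<1$ for adjacent layers. For the last two hidden layers this reads
$$\chi_{H-1}\chi_H<a_{H-1}a_H. \tag{9}$$

Every hidden layer has $a_k\le1$ and $V_k\le1$, so $\chi_k\ge g(1,1)>0.33$. Hence $a_H\le0.67$. Since $V_H\le0.52$, we get $\chi_H\ge g(0.67,0.52)>0.47$.

If $H\ge3$, then $a_{H-1}=1-\chi_{H-2}-\chi_H<0.2$. Thus $a_{H-1}a_H<0.134$, whereas $\chi_{H-1}\chi_H>0.155$. This contradicts (9).

If $H=2$, then $a_1=1-\chi_2$ and $a_2\le1-\chi_1$. So (9) implies
$$\chi_1+\chi_2<1,\qquad \phi_1>\chi_1^2,\qquad \phi_2>\chi_1\chi_2^2/a_1 .$$
We also have $V_1\le\frac56-\frac23\phi_2$ and $V_2\le0.52-\frac23\phi_1$. Starting from $\chi_2>0.47$, each line below follows from the previous ones.

| Unsaturated fraction | Consequence |
|---|---|
| $\phi_2\ge0$ | $\chi_1\ge g(0.53,\,0.84)>0.41$ |
| $\phi_1>0.168$ | $\chi_2\ge g(0.59,\,0.41)>0.53$ |
| $\phi_2>0.24$ | $\chi_1\ge g(0.47,\,0.68)>0.45$ |
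| $\phi_1>0.2$ | $\chi_2\ge g(0.55,\,0.39)>0.55$ |

The last two lines contradict $\chi_1+\chi_2<1$.

**Part (b).** Extend $\phi_k$ and $q_k$ continuously to $V_k=0$. For $a_k\ge1/2$ we have $\chi_k\le1$. The right sides of (1) therefore map the set
$$[\tfrac12,1]^L\times\prod_k[v_k,v_k+\tfrac12]$$
continuously into itself, and Brouwer's theorem gives a solution.

Starting from $v_1>0$, induction shows that every $V_k$ is positive. Hence $\phi_k<1/2$ and $\phi_k/a_k^2<2$. Every row sum of $M$ is then less than $1$, so the solution is stable. ∎
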